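# ONE MIXTURE FOR EVERY STEP SIZE: STEP-BLIND DISCRETE DIFFUSION DISTILLATION COSTS Θ(M) NATS

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-step masked diffusion student can capture dependence between tokens by predicting a mixture of $M$ product distributions. MLD3 predicts this mixture without knowing the step size and reuses it for any number of steps. That is free for one component, but for several components the best mixture depends on the step size. We determine the worst-case cost. For every target, a mixture fitted at one step size is within $M-1+\log M$ nats of the best $M$-component mixture at *every* smaller step size. The bound does not depend on the sequence length or the vocabulary. It is optimal up to a constant factor: for any two step sizes and large $M$, some binary target makes every mixture with up to $(1+c)M$ components lose $cM$ nats at one of them. With $M^2$ components the cost falls to $O(\log^2 M)$. The main proof interpolates the reveal mask with a branching diffusion and bounds the change in likelihood by second-order optimality. It also identifies the optimal step loss with an information bottleneck, up to $M-1$ nats.

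## 1 Introduction

A masked diffusion sampler that takes few steps reveals many tokens at once, and a factorized step ignores their dependence. Mixture students address this by sharing a latent variable across positions (Hayakawa et al., 2024; Ahmed et al., 2026). MLD3 (Anonymous, 2027) gives the latent $M$ values and fits the exact likelihood of the teacher's step.

The MLD3 network receives the current state and time, but not the time at which the step ends. We call such a student *step-blind*. In contrast, the mixture of Ahmed et al. (2026) is conditioned on both times. For $M=1$ the distinction is immaterial, because the token marginals are optimal at every step size.

For $M\ge2$ it could matter a great deal. The likelihood of a step is dominated by the component that best explains the tokens that happen to be revealed. With $L$ masked positions, the scores of the components fluctuate by order $\sqrt L$ as the revealed set varies. A student that knows the step size can place its components to profit from this. A direct concentration argument bounds the profit by $O(\sqrt{L\log M})$ times the range of the log-probabilities, which leaves open the following question.

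*How much does a mixture lose by not knowing the step size?*

The loss turns out not to grow with $L$ at all. We know of no earlier bound with this property. Our **main contributions** are the following.

1. A mixture fitted at one step size loses at most $M-1+\log M$ nats at every smaller step size. Fitting at the full step therefore serves all step sizes (Theorem 1).
2. Up to $M-1$ nats, the optimal step loss is an information bottleneck, and the gain over a factorized student is linear in the step size (Corollary 1).
3. No training rule can reduce the worst-case loss below order $M$. Extrapolating to larger steps is worse still (Theorem 2).
4. A step-blind student with $M^2$ components competes with every $M$-component student up to $O(\log^2M)$ nats (Theorem 3).

## 2 Preliminaries and Background

### 2.1 Mixture steps

**Notation.** Fix a state with $L$ masked positions. Let $q$ be the law of their clean tokens $X=(X_1,\dots,X_L)$, over a vocabulary of size $V$. The family $\mathcal F_M$ consists of the mixtures $p=\sum_{k=1}^M w_kP^k$ of product distributions $P^k=\prod_iP^k_i$ on clean tokens. A subscript $S\subseteq[L]$ denotes restriction to the positions in $S$. Logarithms are natural.

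**The step loss.** Under a schedule $\kappa$, the analytic reverse step from time $t$ to time $s$ reveals each masked position independently with probability $h=(\kappa_s-\kappa_t)/(1-\kappa_t)$. We call $h$ the *step size* and write $S$ for the revealed set. The teacher outputs $(S,X_S)$ with $X\sim q$, and the student does the same with $X\sim p$. Define

$$\mathcal L_h(p)=\mathbb E_{X\sim q,\,S}\big[-\log p_S(X_S)\big],\qquad \mathcal L^\star_M(h)=\min_{p\in\mathcal F_M}\mathcal L_h(p).$$

The *regret* of $p$ against the best $M$-component student that knows $h$ is

$$\mathrm{Reg}_M(p,h)=\mathcal L_h(p)-\mathcal L_M^\star(h).$$

This is also the difference between the two students' KL divergences from the teacher's step.

**Scope.** The teacher is exact, in the sense that its steps of all sizes come from one law $q$. Some such assumption is needed, since unrelated targets could not be served by one prediction even for $M=1$. We place no condition on $q$, and students range over all of $\mathcal F_M$. The results concern the analytic step used in the MLD3 objective, and not its spread consensus decoder.

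### 2.2 Reusing a mixture at a smaller step

For a step of size $g$, let $\gamma_k\propto w_kP^k_S(X_S)$ be the posterior over components, and put $I_g(p)=\mathbb E\,\mathrm{KL}(\gamma\,\|\,w)$. When $w=\mathbb E\gamma$, this is the population value of the transition information estimate reported for MLD3.

**Lemma 1 (Thinning).** *Let $0<h\le g\le1$ and $r=h/g$. Every $p\in\mathcal F_M$ with $\mathcal L_g(p)<\infty$ satisfies*

$$\mathcal L_h(p)\le r\,\mathcal L_g(p)+(1-r)\,I_g(p).$$

*If $p$ minimizes $\mathcal L_g$ over $\mathcal F_M$, then $I_g(p)\le\log M$.*

The proof is in App. B.1. The lemma shows that the loss of a fitted mixture falls almost in proportion to the step size. The difficulty is to show that no *other* mixture does much better.

## 3 The Price of a Step-Blind Mixture

### 3.1 A bound independent of the sequence length

**Theorem 1 (One mixture for all smaller steps).** *Let $q$ be arbitrary, $M\ge1$, $0<h\le g\le1$, and $r=h/g$.*

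*(i) The optimal losses satisfy*

$$\mathcal L^\star_M(h)\ \ge\ r\big(\mathcal L_M^\star(g)-\log M\big)-(M-1).$$

*(ii) Every $p\in\mathcal F_M$ with $\mathcal L_g(p)<\infty$ satisfies*

$$\mathrm{Reg}_M(p,h)\le r\,\mathrm{Reg}_M(p,g)+M-1+r\log M+(1-r)I_g(p).$$

*In particular, every minimizer $p$ of $\mathcal L_g$ over $\mathcal F_M$ has*

$$\mathrm{Reg}_M(p,h)\le M-1+\log M\qquad\text{for all }h\le g.$$

The proof is in App. B.2. Intuitively, the random reveal helps only on sequences that are nearly tied between two distant components. If many sequences were tied in this way, assigning them all to one side and refitting would gain more than the reveal does. Quantitatively, a pair of components can contribute at most the sum of their masses, and these sums add up to $M-1$.

For $M=8$, the bound is below $9.1$ nats at any sequence length. It also adds along a trajectory, because the KL divergence between trajectories is a sum of step divergences at states drawn from the teacher. Consider the student that is optimal for $g=1$ at every state. On every $K$-step schedule, its trajectory divergence is within $K(M-1+\log M)$ of the best $M$-component student designed for that schedule.

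### 3.2 What a mixture can gain

Let $\Gamma_M(h)=\mathcal L_1^\star(h)-\mathcal L_M^\star(h)$ be the part of the step's total correlation that $M$ components can remove. Define the information bottleneck value

$$\mathcal B_M(h)=\min_Z\Big[\mathrm I(X;Z)+h\sum_i\mathrm H(X_i\mid Z)\Big],$$

where $Z$ ranges over $M$-valued variables jointly distributed with $X\sim q$.

**Corollary 1 (The gain is linear in the step size).** *For all $q$, $M$, and $h\in(0,1]$,*

$$\mathcal B_M(h)-(M-1)\le\mathcal L_M^\star(h)\le\mathcal B_M(h),$$

$$h\,\Gamma_M(1)-\log M\le\Gamma_M(h)\le h\,\Gamma_M(1)+M-1.$$

The proof is in App. B.3. The total correlation of a step can be far from linear in $h$. For independent pairs of duplicated uniform bits, it equals $h^2(L/2)\log2$. The part that a small mixture can remove is nevertheless described by the single number $\Gamma_M(1)$.

### 3.3 The order $M$ is necessary

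**Theorem 2 (Lower bounds).**

*(i) For any $0<h<g\le1$, there is $c>0$ such that the following holds for all large $M$. Some $q$ on $\{\pm1\}^L$, with $L=O(M^6)$, satisfies*

$$\max\{\mathrm{Reg}_M(p,h),\ \mathrm{Reg}_M(p,g)\}\ge cM\qquad\text{for all }p\in\mathcal F_N,\ N\le(1+c)M.$$

*(ii) There is an absolute constant $c'>0$ such that, for every $g\le1/16$ and all large $M$, some binary $q$ has $\mathrm{Reg}_M(p,1)\ge c'M/g$ for every minimizer $p$ of $\mathcal L_g$ over $\mathcal F_M$.*

The proof is in App. B.4. The target can be clustered in two ways. One clustering has a slightly stronger signal and wins at large steps. The other gives each sequence two competing components and wins at small steps. Combining Theorems 1 and 2,

$$\sup_{L,V,q}\ \min_{p\in\mathcal F_M}\ \sup_{0<h\le1}\ \mathrm{Reg}_M(p,h)=\Theta(M)\qquad(M\to\infty).$$

Part (ii) shows that the condition $h\le g$ in Theorem 1 cannot be dropped. The MLD3 ablations report a similar asymmetry, although with a different decoder: the training step count matters mainly when sampling uses very few steps.

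### 3.4 Spare components

**Theorem 3 (A larger step-blind student).** *Let $N>M$, and let $p$ minimize $\mathcal L_1$ over $\mathcal F_N$. For every $q$ and every $h\in(0,1]$,*

$$\mathrm{Reg}_M(p,h)\le8\max\Big\{1,\frac{M^2}{N-M}\Big\}(\log M+2)^2+\log N.$$

The proof is in App. B.5. For $N=M^2$, the regret is $O(\log^2M)$. The spare components can cover the tied sequences directly, which recovers nearly all of the profit available from the random reveal.

## 4 Conclusion

For an exact teacher, conditioning an $M$-component student on the step size is worth $\Theta(M)$ nats per step in the worst case, however long the sequence. Maximum likelihood at the largest step of interest attains this order.

Two questions remain open. We do not determine the optimal regret for student sizes between $(1+c)M$ and $M^2$, and we do not prove an upper bound matching Theorem 2(ii). The constants in Theorem 2 are small, so it establishes an order of growth and does not predict a sizable loss at $M=8$.

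## References

M. Ahmed, Y.-T. Fan, H. Venkateswara, and M. Patterson. Latent-kernel discrete flow maps for few-step generation. arXiv:2607.27529, 2026.

Anonymous. Mixture-of-latents for few-step discrete diffusion distillation. Under review at ICLR, 2027.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.

F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 230, 2002.

S. Hayakawa, Y. Takida, M. Imaizumi, H. Wakaki, and Y. Mitsufuji. Distillation of discrete diffusion through dimensional correlations. arXiv:2410.08709, 2024.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

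T. A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B*, 44, 1982.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proceedings of the IEEE*, 86, 1998.

N. Slonim and Y. Weiss. Maximum likelihood and the information bottleneck. *NeurIPS*, 2002.

M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. *AISTATS*, 2010.

N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

G. Ver Steeg and A. Galstyan. Discovering structure in high-dimensional data through correlation explanation. *NeurIPS*, 2014.

M. J. Wainwright. The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520, 2026.

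Y. Zhao and C. Cai. Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126, 2026.

# APPENDIX

## A Related work

**Mixture students.** Di4C introduced mixtures of products for discrete diffusion distillation (Hayakawa et al., 2024). Ahmed et al. (2026, Thm. 1) bound the error of an $M$-component mixture from below, and Anonymous (2027, Prop. 7) bounds it from above. Both results concern one fixed transition. They do not compare the optimal mixtures at different step sizes.

**Step sizes.** The dependence of factorization error on the schedule is well studied (Lavenant & Zanella, 2025; Chen et al., 2025; Zhao & Cai, 2026; Wainwright, 2026). Those analyses use factorized denoisers, for which our regret is zero at the optimum.

**The information bottleneck.** The objective $\mathcal B_M$ is a form of the bottleneck of Tishby et al. (1999). The closest precedents for Corollary 1 are the correspondence between that objective and multinomial mixture likelihood (Slonim & Weiss, 2002), and correlation explanation (Ver Steeg & Galstyan, 2014), whose objective is the case $h=1$. The upper bound $\mathcal L_M^\star\le\mathcal B_M$ is the usual variational bound. The new part is the lower bound, where the choice of component may depend on the revealed set.

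**Proof techniques.** Interpolating an expected log-sum-exp is standard in spin glass theory (Guerra & Toninelli, 2002). Our Hessian computation is the missing information formula (Louis, 1982), and related stability conditions drive deterministic annealing (Rose, 1998). The instability of ties under refitting is familiar from Hartigan's method for $k$-means (Telgarsky & Vattani, 2010). Theorem 3 borrows from star aggregation (Audibert, 2007) the idea of enlarging a nonconvex class to pay for fluctuations.

## B Proofs

### B.1 Conventions and thinning

We use the Gibbs variational formula

$$-\log\sum_kw_ke^{-y_k}=\min_\gamma\Big[\mathrm{KL}(\gamma\|w)+\sum_k\gamma_ky_k\Big],\tag{1}$$

whose minimizer is $\gamma_k\propto w_ke^{-y_k}$. If $S$ contains each position independently with probability $h$ and $y_i\ge0$, then $1+z\le e^z$ gives

$$\mathbb E\Big[e^{-h\sum_i(y_i-1)}\prod_{i\in S}y_i\Big]\le1.\tag{2}$$

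We also use Feller's branching diffusion $d\xi=\sqrt{2\xi}\,dB$ with $\xi(0)=y\ge0$. It is half a squared Bessel process of dimension zero (Revuz & Yor, 1999, Ch. XI). It is a nonnegative continuous martingale with finite moments, and

$$\mathbb Ee^{-\lambda\xi(\tau)}=\exp\Big(-\frac{\lambda y}{1+\lambda\tau}\Big).$$

In particular, $\Pr(\xi(1)>0)=1-e^{-y}\le y$ and $\mathbb E\xi(\tau)^2=y^2+2y\tau$.

*Proof of Lemma 1.* Draw $S_0$ at rate $g$, and keep each of its elements with probability $r$ to obtain $S$. Bound $-\log p_S(X_S)$ by Eq. 1, using the posterior $\gamma$ computed from $(S_0,X_{S_0})$. Averaging over the thinning gives

$$\mathcal L_h(p)\le I_g(p)+r\,\mathbb E\sum_k\gamma_k\big[-\log P^k_{S_0}(X_{S_0})\big]=I_g(p)+r\big(\mathcal L_g(p)-I_g(p)\big).$$

In the variational expression for $\mathcal L_g(p)$, replacing $w$ by $\mathbb E\gamma$ lowers the value by $\mathrm{KL}(\mathbb E\gamma\|w)$. A minimizer therefore has $w=\mathbb E\gamma$, and then $I_g(p)=\mathrm H(w)-\mathbb E\,\mathrm H(\gamma)\le\log M$. □

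### B.2 One mixture for all smaller steps

*Proof of Theorem 1.* Part (ii) follows from part (i) and Lemma 1. For part (i), we bound $\mathcal L_h(p)$ from below for an arbitrary $p\in\mathcal F_M$. By approximation, we may assume that its weights $w_k$ and its token probabilities are positive. The weights stay fixed throughout.

**Step 1 (the interpolation).** Draw $S_0$ at rate $g$. Given $S_0$, run independent Feller diffusions $\xi_i(\tau)$ from $\xi_i(0)=r\,\mathbf 1\{i\in S_0\}$. All of this is independent of $X$. Define $n\in\mathbb R^{L\times V}$ by $n_{i,v}=\xi_i(\tau)\mathbf 1\{X_i=v\}$.

We allow unnormalized components. For $a=(a_1,\dots,a_M)$ with $a_k\in\mathbb R^{L\times V}$, set $u_k=e^{a_k}$ and

$$\ell_k=\langle n,a_k\rangle-h\langle\mathbf 1,u_k\rangle+hL,\qquad F(\tau,a)=\mathbb E\log\sum_kw_ke^{\ell_k}.$$

Operations on vectors are entrywise. In this proof, $\gamma_k\propto w_ke^{\ell_k}$.

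**Step 2 (the endpoint $\tau=1$).** Put $i\in S_0$ into $S$ whenever $\xi_i(1)>0$. Otherwise include it by an independent coin, chosen so that $\Pr(i\in S\mid S_0)=r$. This is possible because $1-e^{-r}\le r$.

The set $S$ has rate $h$. Since $\xi_i(1)$ vanishes for $i\notin S$ and has conditional mean $r$ for $i\in S_0$, we have $\mathbb E[\xi_i(1)\mid X,S_0,S]=\mathbf 1\{i\in S\}$. The integrand of $F$ is convex in $\xi$. At $a_{k,i,v}=\log P^k_i(v)$, Jensen's inequality therefore gives

$$F(1,a)\ge-\mathcal L_h(p).\tag{3}$$

**Step 3 (the endpoint $\tau=0$).** For arbitrary $a$, write $u_{k,i,v}=m_{k,i}Q^k_i(v)$, where $Q_i^k$ is a probability distribution. Put

$$e_k=e^{-g\sum_i(m_{k,i}-1)}\prod_{i\in S_0}m_{k,i},$$

so that $\mathbb Ee_k\le1$ by Eq. 2. Since $h=rg$,

$$F(0,a)=\mathbb E\log\sum_kw_k\big(Q^k_{S_0}(X_{S_0})\,e_k\big)^r.\tag{4}$$

The map $y\mapsto y^r$ is concave, and hence

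$$F(0,a)\le r\,\mathbb E\log\sum_kQ^k_{S_0}(X_{S_0})+r\,\mathbb E\log\sum_kw_ke_k\le r\big(\log M-\mathcal L_M^\star(g)\big).\tag{5}$$

The last inequality compares the first term with the uniform mixture of the $Q^k$ and applies Jensen's inequality to the second.

**Step 4 (the time derivative).** For $k\ne j$, define

$$\pi_{kj}=\mathbb E[\gamma_k\gamma_j]>0,\qquad\rho_{kj}=\frac{\mathbb E[\gamma_k\gamma_j\,n]}{h\,\pi_{kj}}.$$

For fixed $a$, the integrand of $F$ has bounded first and second derivatives in $\xi$. Its second derivative in $\xi_i$ is the variance of $a_{k,i,X_i}$ under $k\sim\gamma$. Itô's formula and the identity $\mathrm{Var}_\gamma(y)=\sum_{k<j}\gamma_k\gamma_j(y_k-y_j)^2$ show that $F$ is continuously differentiable in $\tau$, with

$$\partial_\tau F=\sum_{k<j}h\,\pi_{kj}\big\langle\rho_{kj},(a_k-a_j)^2\big\rangle.\tag{6}$$

**Step 5 (the derivative at a maximizer).** For $\varepsilon>0$, let

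$$F_\varepsilon(\tau,a)=F(\tau,a)+h\varepsilon\sum_k\langle\mathbf 1,a_k-u_k\rangle.$$

Suppose that $a$ maximizes $F_\varepsilon(\tau,\cdot)$, and put $\omega_k=\mathbb E\gamma_k+\varepsilon$. The second derivative in any direction $(b_1,\dots,b_M)$ is nonpositive. Differentiating under the expectation, which the moments of $\xi$ permit, this reads

$$\mathbb E\,\mathrm{Var}_{k\sim\gamma}\big(\langle n-hu_k,b_k\rangle\big)\le h\sum_k\omega_k\langle u_k,b_k^2\rangle.\tag{7}$$

Fix a pair $k<j$, and abbreviate $\pi=\pi_{kj}$ and $\rho=\rho_{kj}$. For $l\in\{k,j\}$, let $\chi_l^2=\langle\mathbf 1,(\rho-u_l)^2/u_l\rangle$, and put $A=\chi_k^2/\omega_k+\chi_j^2/\omega_j$. Choose

$$b_k=\frac{\rho-u_k}{\omega_ku_k},\qquad b_j=-\frac{\rho-u_j}{\omega_ju_j},$$

with all other directions zero. The right side of Eq. 7 equals $hA$. On the left, keep only the term of the variance belonging to this pair, and apply Cauchy–Schwarz with weight $\gamma_k\gamma_j$. The left side is then at least

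$$\pi h^2\big(\langle\rho-u_k,b_k\rangle-\langle\rho-u_j,b_j\rangle\big)^2=\pi h^2A^2.$$

Hence $h\pi A\le1$.

The inequality $|\log y|\le|y-1|/\sqrt y$ implies $\langle\rho,\log^2(\rho/u_l)\rangle\le\chi_l^2$, where entries with $\rho=0$ are omitted. The triangle inequality in $L^2(\rho)$ and Cauchy–Schwarz give

$$\langle\rho,(a_k-a_j)^2\rangle\le(\chi_k+\chi_j)^2\le(\omega_k+\omega_j)A.$$

The term of this pair in Eq. 6 is thus at most $\omega_k+\omega_j$. Summing over pairs,

$$\partial_\tau F(\tau,a)\le(M-1)(1+M\varepsilon).\tag{8}$$

**Step 6 (the maximum principle).** Maximizing $\ell_k$ over $a_k$ gives

$$\ell_k\le\sum_i\big[\xi_i\log(\xi_i/h)-\xi_i+h\big]\le\sum_i\big(\xi_i^2/h+h\big).$$

So $F$ is bounded above, uniformly in $a$ and $\tau\in[0,1]$. The penalty in $F_\varepsilon$ is negative and tends to $-\infty$ as $|a|\to\infty$.

Take any $C>(M-1)(1+M\varepsilon)$. The continuous function $F_\varepsilon(\tau,a)-C\tau$ attains its maximum over $\tau\in[0,1]$ and all $a$. At a maximizer with $\tau>0$, we would have $\partial_\tau F\ge C$, contradicting Eq. 8. The maximum is therefore attained at $\tau=0$, and for every $a$,

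$$F_\varepsilon(1,a)\le\sup_{a'}F(0,a')+C.$$

Letting $\varepsilon\downarrow0$ and $C\downarrow M-1$ with $a$ fixed yields

$$F(1,a)\le\sup_{a'}F(0,a')+M-1.\tag{9}$$

Eqs. 3, 5, and 9 prove part (i). □

### B.3 What a mixture can gain

*Proof of Corollary 1.* Apply Eq. 1 with $\gamma=\gamma(X)$, and regard $\gamma(X)$ as the conditional law of $Z$. For fixed $\gamma$, the best weights are the law of $Z$ and the best components are the conditional marginals. Hence

$$\mathcal B_M(h)=\min_{w,P}\ \mathbb E\Big[-\log\sum_kw_kP^k(X)^h\Big].$$

Jensen's inequality over $S$ gives $\mathcal L_M^\star(h)\le\mathcal B_M(h)$, with equality at $h=1$.

For the lower bound, take $g=1$ in App. B.2. Then $e_k\le1$ surely, so Eq. 4 gives $F(0,a)\le-\mathcal B_M(h)$. Eqs. 3 and 9 complete the first claim.

Since $0\le\mathrm I(X;Z)\le\log M$, we have $h\mathcal B_M(1)\le\mathcal B_M(h)\le h\mathcal B_M(1)+\log M$. Together with $\mathcal L_1^\star(h)=h\sum_i\mathrm H(X_i)$, this gives the second claim. □

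### B.4 Lower bounds

*Proof of Theorem 2.* The construction has parameters $d,\varsigma>0$, chosen in the last two steps. Asymptotic notation refers to $M\to\infty$ with these parameters and the step sizes fixed. The letter $C$ denotes an absolute constant. In Steps 1 to 5, $h$ is any fixed step size.

**Step 1 (the target).** There are $M$ topics of type A and $M$ of type B. Each topic $f$ owns a separate block $J_f$ of positions. Put $\delta=M^{-3/2}$ and $v_f=\delta\mathbf 1_{J_f}$.

Choose the block sizes so that $|v_f|^2=D^2$ for type A and $|v_f|^2=D^2+2\sigma$ for type B, where $D=dM+o(1)$ and $\sigma=\varsigma D+o(1)$. Then $L=O(M^6)$ and $\delta^4L=O(1)$. For large $M$, every $|v_f|^2$ is at most $1.002D^2$.

Draw a set $T=\{a,a',b\}$ of *active* topics, uniformly among sets with two topics of type A and one of type B. Any two given topics are both active with probability at most $2/(M(M-1))$. Given $T$, the tokens are independent signs with mean vector $\mu=\sum_{f\in T}v_f$. This defines $q$.

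A product distribution is specified by its mean $t\in[-1,1]^L$. Put $U(t)=\sum_{i\in S}\log(1+t_iX_i)$. For a mixture $p$ with means $t^1,\dots,t^N$, define

$$G_h(p)=hL\log2-\mathcal L_h(p)=\mathbb E\log\sum_kw_ke^{U(t^k)}\le\mathbb E\max_kU(t^k).$$

**Step 2 (two benchmark students).** For $t\in[0,\delta]^L$, Taylor expansion gives, uniformly in $t$,

$$\mathbb E[U(t)\mid T]=h\,e(t)+O(1),\qquad e(t)=\langle\mu,t\rangle-|t|^2/2.\tag{10}$$

Write $U_f=U(v_f)$. Given $T$, the three variables $U_f$ with $f\in T$ are independent. They have means $h|v_f|^2/2+O(1)$ and variances $(1+o(1))hD^2$, and their summands are $O(\delta)$. Set $\phi_h=D\sqrt{h/\pi}$. The central limit theorem, with uniform integrability from the variance bound, gives

$$\begin{aligned}\mathbb E[(U_a-U_{a'})_+\mid T]&=\phi_h+o(M),\\ \mathbb E[(U_a-U_b)_+\mid T]&\le\phi_h+o(M),\\ \mathbb E[(U_b-U_a)_+\mid T]&\le h\sigma+\phi_h+o(M).\end{aligned}\tag{11}$$

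Consider the uniform mixture over the means $v_f$ of type A, and the one over those of type B. Each loses at most $\log M$ against its best component. Therefore

$$\max_{p\in\mathcal F_M}G_h(p)\ge hD^2/2+\max\{\phi_h,h\sigma\}-o(M).\tag{12}$$

**Step 3 (clipping and noise).** Let $p\in\mathcal F_N$ with $N\le2M$. If $t'$ is $t$ clipped to $[0,\delta]^L$, then

$$\mathbb E\Big[\frac{1+t_iX_i}{1+t_i'X_i}\,\Big|\,T\Big]=1+\frac{(t_i-t_i')(\mu_i-t_i')}{1-t_i'^2}\le1.$$

Thus $\mathbb Ee^{U(t)-U(t')}\le1$, and clipping all components lowers $\mathbb E\max_kU(t^k)$ by at most $\log N$. We work with the clipped means from now on.

Say that $t^k$ is *near* $f$ if $|t^k-v_f|\le D/2$. Each mean is near at most one topic. Let $\mathcal A$ be the set of topics near some $t^k$. It has at most $N$ elements and does not depend on $h$.

Put $Y(t)=U(t)-\mathbb E[U(t)\mid T]$. Hoeffding's lemma gives

$$\mathbb E\big[e^{\lambda(Y(t)-Y(t'))}\mid T\big]\le e^{2\lambda^2|t-t'|^2}\qquad\text{for }t,t'\in[0,\delta]^L.$$

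Set $\eta=10^{-3}$. Let $\Xi$ be the maximum of $0$ and the quantities $Y(t^k)-Y(t')-\eta h|t^k-t'|^2$, where $t'$ is either $0$ or the vector $v_f$ of the topic near $t^k$. Taking $\lambda=\eta h/2$ gives

$$\mathbb E\,\Xi\le\frac{2\log(2N+1)}{\eta h}=o(M).$$

**Step 4 (rounding components to topics).** We claim that

$$G_h(p)\le\mathbb E\max\Big\{0.4hD^2,\ \max_{f\in\mathcal A\cap T}U_f\Big\}+\mathrm{err}_h,\qquad\mathrm{err}_h=\frac{ChD^2}{M}+o(M).\tag{13}$$

Fix $t=t^k$. First suppose that $t=v_f+z$ is near an active topic $f$. Then $e(t)=e(v_f)+\langle\mu-v_f,z\rangle-|z|^2/2$. By Eq. 10 and $\eta\le1/4$,

$$U(t)\le U_f+h\,\frac{\langle\mu-v_f,z\rangle^2}{|z|^2}+\Xi+O(1),$$

where the fraction is zero if $z=0$. The topic vectors are orthogonal, so

$$\mathbb E\big[\mathbf 1\{f\in T\}\langle\mu-v_f,z\rangle^2\big]\le2\sum_{f'\ne f}\Pr(f,f'\in T)\langle v_{f'},z\rangle^2\le\frac{CD^2|z|^2}{M^2}.$$

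The middle term therefore contributes at most $ChD^2/M^2$ in expectation.

Now suppose that $t$ is near no active topic. We use

$$U(t)\le h\big(e(t)+\eta|t|^2\big)+\Xi+O(1).$$

Since $|\mu|\le1.74D$, the bracket is always at most $2D^2$, and it is negative when $|t|>4D$.

If $|t|\le4D$, call $f$ *heavy* when $\langle t,v_f\rangle>\eta D^2$. At most $17/\eta^2$ topics are heavy. Two active topics are thus heavy with probability at most $C/M^2$, and this event contributes at most $ChD^2/M^2$. Outside it, some active $f$ satisfies $\langle\mu,t\rangle\le\langle v_f,t\rangle+2\eta D^2$. Then

$$e(t)+\eta|t|^2\le\tfrac12|v_f|^2-\tfrac12|t-v_f|^2+18\eta D^2\le(0.501-0.125+0.018)D^2\le0.4D^2.$$

Taking the maximum over $k$ and summing the $N\le2M$ nonnegative error terms proves Eq. 13.

**Step 5 (three kinds of student).** Fix $c\in(0,1/2]$ and let $N\le(1+c)M$. Let $\alpha$ and $\beta$ be the fractions of topics of types A and B that lie in $\mathcal A$, so that $\alpha+\beta\le1+c$. For active $f$, the mean and variance of $U_f$ give $\mathbb E[(0.4hD^2-U_f)_+\mid T]=O(1)$.

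*Case 1: $\alpha,\beta\le1-c$.* For large $M$, the set $\mathcal A\cap T$ is empty with probability at least $c^3/2$. Eq. 13 gives $G_h(p)\le hD^2/2-c^3hD^2/20+O(M)$. By Eq. 12, the regret is $\Omega(M^2)$.

*Case 2: $\alpha>1-c$.* Then $\beta<2c$. The maximum in Eq. 13 is at most

$$\max\{U_a,U_{a'}\}+(0.4hD^2-U_a)_++\mathbf 1\{b\in\mathcal A\}(U_b-U_a)_+.$$

Eqs. 11 and 12 give

$$\mathrm{Reg}_M(p,h)\ge(1-2c)h\sigma-(1+2c)\phi_h-\mathrm{err}_h.\tag{14}$$

*Case 3: $\beta>1-c$.* Then $\alpha<2c$. The maximum in Eq. 13 is at most

$$U_b+(0.4hD^2-U_b)_++\sum_{f\in\mathcal A\cap\{a,a'\}}(U_f-U_b)_+.$$

Eqs. 11 and 12 give

$$\mathrm{Reg}_M(p,h)\ge(1-4c)\phi_h-h\sigma-\mathrm{err}_h.\tag{15}$$

Which case holds does not depend on the step size.

**Step 6 (part (i)).** Given $h<g$, choose $\varsigma$ with $(\pi g)^{-1/2}<\varsigma<(\pi h)^{-1/2}$. Then choose $c$ so small that

$$(1-2c)g\varsigma-(1+2c)\sqrt{g/\pi}\qquad\text{and}\qquad(1-4c)\sqrt{h/\pi}-h\varsigma$$

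both exceed some $\zeta>0$. Finally, choose $d$ with $Cd\le\zeta/2$.

In Case 2, Eq. 14 at step size $g$ gives regret at least $\zeta dM/2-o(M)$. In Case 3, Eq. 15 gives the same at step size $h$. Case 1 is worse. Decreasing $c$ if necessary proves part (i).

**Step 7 (part (ii)).** Take $c=1/20$, $\varsigma=1/(2\sqrt{\pi g})$, and $d=\epsilon/\sqrt g$ for a small absolute constant $\epsilon$. Up to $o(M)$, we have $\phi_g=\epsilon M/\sqrt\pi$, $g\sigma=\phi_g/2$, and $\mathrm{err}_g=C\epsilon^2M$.

Cases 1 and 3 then have positive regret at $g$, so every minimizer of $\mathcal L_g$ falls in Case 2. Since $g\le1/16$, we have $\phi_1\le\sigma/2+o(1)$. Eq. 14 at step size $1$ gives

$$\mathrm{Reg}_M(p,1)\ge0.35\,\sigma-\mathrm{err}_1=\Big(\frac{0.35\,\epsilon}{2\sqrt\pi}-C\epsilon^2\Big)\frac Mg-o(M),$$

which proves part (ii). □

### B.5 Spare components

*Proof of Theorem 3.* For a label $Y$ jointly distributed with $X$, let $\Phi(Y)=\sum_i\mathrm H(X_i\mid Y)$. Let $\Phi_M$ be its minimum over $M$-valued labels. A function of $X$ attains this minimum, since reassigning each sequence to its most likely product of conditional marginals cannot increase $\Phi$.

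Lemma 1 and Corollary 1 give $\mathcal L_h(p)\le h\mathcal B_N(1)+(1-h)\log N\le h\Phi_N+\log N$. With $\Lambda=\max\{1,M^2/(N-M)\}$, it remains to prove

$$\mathcal L_M^\star(h)\ge h\Phi_N-8\Lambda(\log M+2)^2.\tag{16}$$

**Step 1 (a common refinement).** Let $P^1,\dots,P^M$ be the components of an optimal mixture at step size $h$, and let $Z=\arg\max_kP^k_S(X_S)$. Let $W=W(X)$ attain $\Phi_M$. The pair $Y=(W,Z)$ has at most $M^2$ values. Write $\pi_y$ for their probabilities and $B=\log(1/\pi_Y)$.

Let $Q_i$, $\bar R_i$, and $R_i$ be the conditional probabilities of the realized token $X_i$ given $W$, $Z$, and $Y$, respectively. Put $a_i=\log(R_i/Q_i)$ and $b_i=\log(R_i/\bar R_i)$. Both are at most $B$, and

$$G:=\sum_i\mathbb Ea_i=\Phi_M-\Phi(Y),\qquad G':=\sum_i\mathbb Eb_i=\Phi(Z)-\Phi(Y)\ge G.$$

The quantity $G$ is a sum of at most $M^2$ nonnegative contributions, one for each value of $Y$. Give new labels to the $N-M$ largest contributors, or to all of them if there are fewer, and keep the label $W$ elsewhere. Predicting with $R_i$ on the new labels and $Q_i$ elsewhere shows that

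$$G\le\Lambda(\Phi_M-\Phi_N).\tag{17}$$

**Step 2 (removing the revealed set).** Put

$$\alpha=\frac1{2\Lambda},\qquad\lambda=\frac{\alpha}{2(2+B)},\qquad\theta=\frac\lambda{1+\lambda},\qquad y_i=\Big(\frac{P^Z_i(X_i)}{Q_i}\Big)^\theta.$$

For each $k$ with $\pi_{(W,k)}>0$, define $y_{k,i}$ in the same way with $Z$ replaced by $k$. These numbers depend only on $X$. Let $E$ be the sum, over these $k$, of the integrands in Eq. 2. Then $\mathbb EE\le M$, and

$$\sum_{i\in S}\log\frac{P^Z_i(X_i)}{Q_i}\le h\sum_i\frac{y_i-1}\theta+\frac{\log^+E}\theta.\tag{18}$$

Since $S$ is independent of $(X,W)$, the left side has expectation at least $h\Phi_M-\mathcal L_M^\star(h)$.

Markov's inequality gives $\|\log^+E\|_2\le\log M+\sqrt2$. Likewise, $\mathbb Ee^B\le M^2$ gives $\|B\|_2\le2\log M+\sqrt2$. As $1/\theta\le(5+2B)/\alpha$, Cauchy–Schwarz yields

$$\mathbb E\big[\theta^{-1}\log^+E\big]\le4(\log M+2)^2/\alpha=8\Lambda(\log M+2)^2.\tag{19}$$

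**Step 3 (the remaining sum).** Let $\psi(z)=e^z-1-z$. For $z\le B$ and $|\nu|\le1/(2+B)$, we have

$$\psi(\nu z)\le\nu^2(2+B)\,\psi(-z).\tag{20}$$

For $0\le z\le B$, this follows from $\psi(\nu z)\le\nu^2z^2$ and $\psi(-z)\ge z^2/(2+z)$. For $z<0$, the power series gives $\psi(\nu z)\le\nu^2\psi(|z|)$.

The weighted arithmetic–geometric mean inequality implies

$$\frac{y_i-1}\theta\le\Big(\frac{P^Z_i(X_i)}{\bar R_i}-1\Big)+\frac{e^{\lambda(a_i-b_i)}-1}\lambda.$$

The first term has nonpositive expectation. By convexity of $\psi$ and Eq. 20, the second is at most

$$a_i-b_i+\frac{\psi(2\lambda a_i)+\psi(-2\lambda b_i)}{2\lambda}\le a_i-b_i+\alpha\big[\psi(-a_i)+\psi(-b_i)\big].$$

Since $\mathbb Ee^{-a_i}\le1$, we have $\mathbb E\psi(-a_i)\le\mathbb Ea_i$, and similarly for $b_i$. Using $G'\ge G$ and Eq. 17,

$$\mathbb E\sum_i\frac{y_i-1}\theta\le G-G'+\alpha(G+G')\le2\alpha G\le\Phi_M-\Phi_N.$$

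Substituting this and Eq. 19 into the expectation of Eq. 18 proves Eq. 16. □
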